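# BETTER THAN THE GROUND TRUTH: WEAK-TO-STRONG GENERALIZATION FROM STRENGTH-DEPENDENT ERRORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Weak-to-strong generalization (W2S) is usually scored against a ceiling, namely a student trained on true labels. We show that a teacher with partial feature knowledge can lift a student far above this ceiling. The true label is any Boolean function of degree $k$ in $d$ features, such as a decision tree of depth $k$. The features may be correlated in any way that leaves each one uncertain given the others. The teacher overlooks features at unknown, feature-specific rates that vary with how strongly the features are expressed. We give a student that recovers the true function **exactly** from $2^{O(k)}\log d$ weak labels in time $2^{O(k)}d\log d$. It uses a masked-feature model of the inputs and no true labels. For $k\approx\log d$ it runs in polynomial time, even if the teacher's accuracy tends to $1/2$ or to $0$. The student uses only statistical queries, whereas every statistical-query student trained on true labels needs complexity $d^{\Omega(\log d)}$ to beat chance. The same lower bound holds for every constant detection rate, so the gain comes from the dependence of the errors on feature strength.

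## 1 INTRODUCTION

Burns et al. (2024) measure W2S by how much of the gap between a weak teacher and ground-truth supervision the student recovers. This treats the teacher's errors as damage, and their complete repair as the best possible outcome.

Anonymous (2027) observe that a teacher's errors have structure. A teacher with partial knowledge of a feature is more reliable when that feature is strong. They prove that a ReLU student extracts such knowledge and retains it while memorizing wrong labels. In their experiments, a less accurate teacher sometimes produces a better student. Their theory has one easy and one hard feature per class, and they leave open the case of many correlated, interacting features.

We take up that case and ask *how much a student can learn from the way a teacher's errors vary with feature strength*. When features interact, their effects on the true label can cancel, so that no small group of features appears relevant. A teacher that overlooks features disturbs this cancellation. Any one detection rate may create new cancellations. We prove that they cannot hide the target across a whole range of rates.

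**Main contributions.**

- **Feature discovery from weak labels.** A greedy student finds every interaction in a low-degree Boolean target (Theorem 1). The target, the correlations and the detection curves are all worst-case.
- **Exact W2S.** The student calibrates the unknown teacher from its own labels and removes all of its errors (Theorem 2). This learns all decision trees of logarithmic depth in polynomial time.
- **Separation from the ground truth.** For statistical-query students, the same task has superpolynomial complexity with true labels, or with any constant detection rate (Theorem 3).

**Related work.** Shin et al. (2025) and Oh et al. (2025) explain W2S through samples containing both easy and hard features. In regression, surrogate labels can beat true labels without changing the scaling law (Ildiz et al., 2025), and a student can improve on its teacher's scaling law (Wu et al., 2026). Li & Cai (2026) also distinguish a teacher's accuracy from its value. Uzunoğlu et al. (2026) report that filtered weak labels sometimes beat true ones. Panigrahi et al. (2025) accelerate sparse-parity learning by distilling a teacher's intermediate checkpoints. Our student receives only hard labels from one fixed teacher, and it learns every low-degree target.

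From true labels on uniform inputs, the best algorithms we know take time $d^{O(k)}$ for depth-$k$ trees (Ehrenfeucht & Haussler, 1989) and about $d^{0.6k}$ for functions of $k$ features, called juntas (Valiant, 2015). Vardi (2026) proves cryptographic hardness for unrestricted input distributions. Polynomial time is possible with local membership queries, under the distributions we consider (Awasthi et al., 2013). It is also possible after randomly perturbing the input distribution. This holds for trees under product distributions (Kalai & Teng, 2008) and for juntas under Markov random fields (Chandrasekaran & Klivans, 2025); see also Cornacchia et al. (2025).

Closest to our method, Arpe & Mossel (2008) learn juntas from true labels under several biased product distributions. We borrow their idea of differentiating along a path of biases that ends at a vertex of the cube. Growing a family of monomials follows Kalai & Teng and Awasthi et al. Modeling the inputs before using the labels follows Chandrasekaran & Klivans. Extrapolation to zero noise goes back to Cook & Stefanski (1994), and Moitra & Saks (2013) combine linear programming with complex analysis to undo erasures. Our student has no membership queries or random perturbation. It sees one correlated input distribution, and it observes neither the teacher's perceptions nor its error rates.

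## 2 PROBLEM SETUP

**Notation.** For $S\subseteq[d]$, write $\boldsymbol z^S=\prod_{i\in S}z_i$ and $\partial_S=\prod_{i\in S}\partial/\partial z_i$. Let $\boldsymbol 1_S$ be the indicator vector of $S$, and let $\circ$ denote the coordinatewise product. The set $\Omega_r$ is the open $r$-neighborhood of $[0,1]$ in $\mathbb C$.

**Data and features.** Each sample has a set of present features and, as in Anonymous (2027), one strength.

**Definition 1 (Data distribution).** *Draw $\boldsymbol x\in\{0,1\}^d$ from a distribution $\mathcal D$, and independently draw $\alpha\in[\alpha_{\min},\alpha_{\max}]\subset(0,1)$. The input is $(\boldsymbol x,\alpha)$. The true label is $y=f(\boldsymbol x)\in\{0,1\}$, where*

$$f(\boldsymbol x)=\sum_{|S|\le k}c_S\boldsymbol x^S,\qquad k\ge1 .$$

Every decision tree of depth $k$ has this form. We also evaluate this multilinear polynomial outside the cube. The *interactions* of $f$ form the downward-closed family

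$$\mathcal F=\{\varnothing\}\cup\{T: T\subseteq S\text{ for some }S\text{ with }c_S\ne0\}.$$

**Weak supervision.** The teacher applies the correct rule to the features it notices.

**Definition 2 (Weak teacher).** *Given $(\boldsymbol x,\alpha)$, the teacher notices each present feature $i$ independently with probability*

$$q_i(\alpha)=Q_i(u(\alpha)).$$

*It returns $\tilde y=f(\tilde{\boldsymbol x})$, where $\tilde{\boldsymbol x}$ indicates the noticed features.*

The function $u$ is the teacher's overall sensitivity, and $Q_i$ is its detection curve for feature $i$. Independence and multilinearity give the following formula.

**Proposition 1 (Weak teacher response).** *With $\boldsymbol Q=(Q_1,\dots,Q_d)$ and $u=u(\alpha)$,*

$$\mathbb E[\tilde y\mid\boldsymbol x,\alpha]=f(\boldsymbol Q(u)\circ\boldsymbol x)=\sum_S c_S\,\boldsymbol Q(u)^S\boldsymbol x^S. \tag{1}$$

**Student model.** The student is strong in that it has a model of the inputs. It can evaluate the masked-feature probabilities

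$$\pi_i(\boldsymbol x)=\Pr(x_i=1\mid\boldsymbol x_{-i}).$$

These carry no information about $f$, and approximate values suffice. For Ising models of bounded width, they can be fitted from unlabeled data (Klivans & Meka, 2017).

**Training and evaluation.** The student receives $n$ independent triples $(\boldsymbol x,\alpha,\tilde y)$ and is evaluated against $y$. It does not know $u$ or any $Q_i$. An arithmetic operation or a call to $\pi_i$ counts as one step.

A *statistical-query* (SQ) student accesses the data only through expectations of $[-1,1]$-valued functions, each answered up to a given tolerance (Kearns, 1998). This class includes gradient methods that use bounded population gradients of limited precision.

## 3 MAIN RESULTS

**Parameter conditions.** Fix $\kappa\in(0,1/4]$.

1. **Uncertain features.** $\mathcal D$ has full support, and $\kappa\le\pi_i(\boldsymbol x)\le1-\kappa$ for all $i$ and $\boldsymbol x$.
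2. **Strength affects the teacher.** The density of $\alpha$ is at least $\kappa$ on $[\alpha_{\min},\alpha_{\max}]$. The function $u$ is $\kappa^{-1}$-Lipschitz, and its range $I\subseteq[\kappa,1]$ has length at least $\kappa$.
3. **Regular detection curves.** Each $Q_i$ satisfies $Q_i(0)=0$, $Q_i(1)=1$, and $Q_i'\ge\kappa$ on $[0,1]$. It extends holomorphically to $\Omega_\kappa$ with $|Q_i|\le\kappa^{-1}$.

The student knows $k$, $\kappa$, $\alpha_{\min}$ and $\alpha_{\max}$. In the upper bounds, all constants depend only on $\kappa$. The values $u=0$ and $u=1$ describe a blind teacher and a perfect teacher. The data need not come close to either.

Two examples illustrate these conditions.

- Anonymous (2027) use the response $2\alpha b_h+\epsilon$, with symmetric noise on $[-B,B]$. Suppose a feature is noticed when its response exceeds $B$. Then $Q_i(u)=u$ and $u(\alpha)=F_\epsilon(2\alpha b_h-B)$. The noise distribution function $F_\epsilon$ need not be analytic.
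- Logistic detection $q_i(\alpha)=(1+e^{\theta_i-b\alpha})^{-1}$ allows an unknown slope $b>0$ and arbitrary bounded difficulties $\theta_i$. Here $u(\alpha)=(1+e^{-b\alpha})^{-1}$ and $Q_i(u)=u/(u+(1-u)e^{\theta_i})$.

### 3.1 Strength Profiles

For $|T|,|A|\le k$, define

$$\psi_T(\boldsymbol x)=\frac{\mathcal D(\boldsymbol x\vee\boldsymbol 1_T)}{\mathcal D(\boldsymbol x)}\prod_{i\in T}(2x_i-1),\qquad V_{T,A}(\alpha)=\mathbb E\big[\tilde y\,\psi_T(\boldsymbol x)\,\boldsymbol x^{A\setminus T}\,\big|\,\alpha\big].$$

We call $V_{T,A}$ a *strength profile*. The ratio in $\psi_T$ corrects for correlations between features. Switching on the coordinates in $T$ one at a time expresses it as a product of at most $k$ odds $\pi_i/(1-\pi_i)$. Thus the student can compute $\psi_T$, and $|\psi_T|\le\kappa^{-k}$.

**Lemma 1 (Profile formula).** *We have $V_{T,A}(\alpha)=\boldsymbol Q(u)^TG_{T,A}(u)$ at $u=u(\alpha)$, where*

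$$G_{T,A}(u)=\mathbb E\big[\boldsymbol x^{A\cup T}(\partial_Tf)(\boldsymbol Q(u)\circ\boldsymbol x)\big]=\sum_{S\supseteq T}c_S\,\boldsymbol Q(u)^{S\setminus T}\,\mathbb E[\boldsymbol x^{A\cup S}]. \tag{2}$$

*In particular, $V_{T,A}\equiv0$ when $T\notin\mathcal F$.*

Set $\tau=K^{-k}$ for a sufficiently large constant $K$. Split the strength interval into $J=\lceil1/\tau\rceil$ equal bins. Let $\widehat V_{T,A,j}$ be the sample average of $\tilde y\,\psi_T\,\boldsymbol x^{A\setminus T}$ in bin $j$. Let $\widehat\mu_S$ be the sample average of $\boldsymbol x^S$, for $|S|\le k$. We write $\mathcal G$ for the event that all these estimates are within $\tau$ of their population values.

### 3.2 Discovering Feature Interactions

Testing every set $T$ would take about $d^k$ steps. The student instead tests only sets built from those it has already found.

**Stage 1.** Start with $\mathcal A=\{\varnothing\}$. A *candidate* is a set $T\notin\mathcal A$ of size at most $k$ that has the form $A_1\cup\{i\}$ or $A_1\cup A_2$, with $A_1,A_2\in\mathcal A$. If $|\widehat V_{T,A,j}|>\tau$ for some candidate $T$, some $A\in\mathcal A$ and some bin $j$, add all subsets of $T$ to $\mathcal A$. Repeat until no candidate passes.

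A true interaction can have a vanishing profile, so we must show that the search cannot stop early. The next identity expresses everything the student is missing through its immediate candidates.

**Lemma 2 (Boundary identity).** *Let $\mathcal A\subseteq\mathcal F$ be nonempty and downward closed, and put $h(\boldsymbol x)=\sum_{S\in\mathcal A}c_S\boldsymbol x^S$. For every $A\in\mathcal A$,*

$$\mathbb E\big[\boldsymbol x^A(f-h)\big]=\sum_{\substack{U\in\mathcal A,\ i\notin U\\U\cup\{i\}\in\mathcal F\setminus\mathcal A}}\int_0^1(\boldsymbol 1-\boldsymbol Q(u))^U\,Q_i'(u)\,G_{U\cup\{i\},A}(u)\,du. \tag{3}$$

**Theorem 1 (Feature discovery).** *On $\mathcal G$, Stage 1 stops after at most $8^k$ additions with $\mathcal A=\mathcal F$.*

The two kinds of candidates play different roles. When no union passes, the truncation $h$ is itself a Boolean function. When no one-feature extension passes, (3) makes $f-h$ nearly orthogonal to $1-2h$. For Boolean $f$ and $h$, that inner product equals $\Pr(f\ne h)$.

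### 3.3 Removing the Teacher's Errors

By (1), the teacher multiplies each coefficient $c_S$ by an unknown factor $\boldsymbol Q(u)^S$. However, a minimal nonconstant monomial of a Boolean function has coefficient $\pm1$. Its observed size therefore measures how far the teacher is from perfect at each strength.

**Stage 2.**

1. For each $S\in\mathcal A$ and each bin $j$, compute
$$\widehat\gamma_{S,j}=\widehat\mu_S^{-1}\sum_{T\in\mathcal A:\,T\supseteq S}(-1)^{|T\setminus S|}\,\widehat V_{T,\varnothing,j}.$$
2. Choose an inclusion-minimal nonempty $S_0$ with $|\widehat\gamma_{S_0,1}|>\kappa^{2k}/2$. If none exists, round $\widehat\gamma_{\varnothing,1}$ and output that constant. Otherwise put $\widehat t_j=|S_0|^{-1}\log|\widehat\gamma_{S_0,j}|$.
3. For each $S\in\mathcal A$, extrapolate the points $(\widehat t_j,\widehat\gamma_{S,j})$ to $t=0$ with the linear program of Lemma B2. Round the result to an integer $\widehat c_S$. Output $\widehat f=\sum_{S\in\mathcal A}\widehat c_S\boldsymbol x^S$.

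**Theorem 2 (Exact weak-to-strong generalization).** *Assume Conditions 1–3. With $n=2^{O(k)}\log(2d/\delta)$ weak labels, the student runs in time $2^{O(k)}d\log(2d/\delta)$. With probability at least $1-\delta$,*

$$\widehat f(\boldsymbol x)=f(\boldsymbol x)\qquad\text{for all }\boldsymbol x\in\{0,1\}^d .$$

*The samples can be replaced by $2^{O(k)}d$ statistical queries of tolerance $2^{-O(k)}$. The functions $\pi_i$ can be replaced by any fixed $\widehat\pi_i$ with values in $[\kappa,1-\kappa]$ and $\max_i\mathbb E|\widehat\pi_i-\pi_i|\le2^{-Ck}$, for a sufficiently large constant $C$.*

### 3.4 True Labels and Constant Detection Rates

In this subsection, $k=\lfloor\log_2d\rfloor$ and $d\to\infty$. Call a setting *SQ-hard* if the following holds for some $c>0$. Every student making at most $d^{c\log d}$ queries of tolerance $d^{-c\log d}$ has expected test error at least $1/2-o(1)$, for some function of at most $k$ features and some valid query answers. The student may know both $\mathcal D$ and the detection probabilities.

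**Theorem 3 (Hardness without strength dependence).** *Fix any $q\in(0,1]$ and let $q_i(\alpha)\equiv q$. There is a product distribution with marginals in $[1/4,1/2]$ for which this setting is SQ-hard. For $q=1$, the labels are the true labels and the distribution is uniform.*

Now let this teacher's detection rate fall linearly from $q$ to $0.99q$ as the strength decreases, with $\alpha$ uniform. Theorem 2 then applies. Making the teacher miss more features turns a superpolynomial problem into a polynomial one.

**Corollary 1 (Exceeding the ceiling).** *Let $\mathcal D$ be uniform, let $\alpha$ be uniform on $[1/4,3/4]$, and let $q_i(\alpha)=\alpha$.*

1. *A polynomial-time SQ student recovers every depth-$k$ tree from weak labels, while learning from true labels is SQ-hard.*
2. *The lower bound already holds for parities of $k$ features. On these, the teacher's accuracy is $1/2+o(1)$. On some other depth-$k$ trees it is $o(1)$.*
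3. *Any student needs $\Omega((4/3)^k)$ weak labels to recover every such tree with probability $2/3$.*

**Why weak labels can do better.** True labels reveal $G_{T,A}$ only at $u=1$, where the terms of (2) may cancel. A strength-dependent teacher reveals it on an interval. By analyticity, this controls it on all of $[0,1]$, which is what (3) requires.

**Proposition 2 (Role of the assumptions).**

1. *Without $Q_i(1)=1$, two different targets can produce identically distributed weak data.*
2. *Without $Q_i(0)=0$, or without Condition 1, there are SQ-hard settings.*
3. *If the teacher flips features symmetrically instead of overlooking them, the uniform distribution is SQ-hard.*

## 4 CONCLUSION

Errors that vary with feature strength expose how features interact. They allow exact, polynomial-time learning of every Boolean target of logarithmic degree over correlated features, a task that efficient SQ students cannot solve from true labels. Ranking teachers by accuracy can therefore prefer one that leaves such students at chance to one that makes a student perfect.

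## A LIMITATIONS

Our student is an explicit algorithm. We do not prove that gradient descent on a standard network matches it, and we report no experiments. The constants in the exponents depend on $\kappa$ and are large. The teacher knows the labeling rule and errs only through independent omissions.

The computational lower bounds concern SQ students. Gaussian elimination learns parities from true labels, although we know of no polynomial-time algorithm that does so for all trees of logarithmic depth.

## B FULL PROOF

Put $M=(16/\kappa)^k$. The constant $C$ may change between lines. It depends only on $\kappa$ and never on $K$. Hence, for any fixed $\theta>0$, a quantity of the form $C^k\tau^\theta$ can be made smaller than any prescribed $c^k$ by increasing $K$.

### B.1 Bounds Used Throughout the Proof

The first lemma collects standard facts; see O'Donnell (2014) and Awasthi et al. (2013).

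**Lemma B1 (Low-degree functions).**

(a) *The coefficients $c_S$ are integers, $|\mathcal F|\le8^k$, and $\sum_S|c_S|\le16^k$.*

(b) *Under $\mathcal D$, a nonzero multilinear polynomial of degree at most $k$ is nonzero with probability at least $\kappa^k$. In particular, $\mathbb E[\boldsymbol x^S]\ge\kappa^k$ for $|S|\le k$.*

*Proof.* (a) Möbius inversion gives $c_S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}f(\boldsymbol 1_T)$. This is an integer of magnitude at most $2^k$. Substituting $x_i=(1-s_i)/2$ shows that the Fourier coefficients of $f$ are multiples of $2^{-k}$. By Parseval's identity, at most $4^k$ of them are nonzero. For $f\ne0$, every member of $\mathcal F$ is a subset of one of these $4^k$ sets, so $|\mathcal F|\le8^k$. The case $f=0$ is immediate.

(b) Choose a maximal monomial $S$ and condition on $\boldsymbol x_{-S}$. The coefficient of $\boldsymbol x^S$ is unchanged, so some assignment to $\boldsymbol x_S$ gives a nonzero value. By the chain rule, its conditional probability is a product of $|S|$ factors. Each factor is an average of values $\pi_i$ or $1-\pi_i$, and is therefore at least $\kappa$. ∎

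**Lemma B2 (Stable continuation).** *For each $r\in(0,1)$, there are $\theta>0$ and $C_r$ with the following property. Let $G$ be holomorphic on $\Omega_r$, with $|G|\le H$ and $H\ge1$. Let $I'\subseteq[0,1]$ be an interval of length at least $r$, and let $\eta\in(0,1)$.*

(a) *If $|G|\le H\eta$ on $I'$, then $|G|\le H\eta^\theta$ on $[0,1]$.*

(b) *Suppose $G$ is real on $[0,1]$. Let $s_1,\dots,s_J\in[0,1]$ come within $\eta$ of every point of $I'$, and suppose $|v_j-G(s_j)|\le\eta$. Given $r,H,\eta$ and the pairs $(s_j,v_j)$, a linear program with $O_r(\log(2H/\eta))$ variables finds $G(0)$ to within $C_rH\eta^\theta$.*

*Proof.* (a) There is a finite list of nondegenerate closed intervals, depending only on $r$, such that $I'$ contains one of them. Call it $I_0$. Let $\omega$ be the harmonic measure of $I_0$ in $\Omega_r\setminus I_0$, extended by $1$ on $I_0$. The two-constants theorem (Ransford, 1995, §4.3) states that

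$$|G(z)|\le(H\eta)^{\omega(z)}H^{1-\omega(z)}.$$

The function $\omega$ is continuous and positive on $[0,1]$. Take $\theta$ to be its minimum over $[0,1]$ and over the finite list.

(b) Choose $\varrho>1$ so that the closed Bernstein ellipse $E_\varrho$ with foci $0$ and $1$ lies in $\Omega_r$. The Chebyshev expansion $G(s)=\sum_la_l\mathsf T_l(2s-1)$ satisfies $|a_l|\le2H\varrho^{-l}$ (Trefethen, 2013, Theorem 8.1). Its truncation at some degree $N=O_r(\log(2H/\eta))$ has error at most $\eta$ on $[0,1]$. Hence the following linear constraints on $P(s)=\sum_{l\le N}p_l\mathsf T_l(2s-1)$ are feasible:

$$|p_l|\le2H\varrho^{-l}\quad(l\le N),\qquad|P(s_j)-v_j|\le2\eta\quad(j\le J).$$

Take any solution. On $E_{\sqrt\varrho}$ we have $|\mathsf T_l(2s-1)|\le\varrho^{l/2}$, so $|P-G|=O_r(H)$ there. This ellipse contains $\Omega_{r'}$ for some $r'\le r$ depending only on $r$.

By Cauchy's estimate, $P-G$ is $O_r(H)$-Lipschitz on $[0,1]$. Its magnitude is at most $3\eta$ at the nodes, and hence is $O_r(H\eta)$ on $I'$. Part (a) with $r'$ now gives $|P(0)-G(0)|\le C_rH\eta^\theta$, after decreasing $\theta$. ∎

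### B.2 A Common Good Event

**Lemma B3 (Good event).** *In each setting of Theorem 2, $\Pr(\mathcal G)\ge1-\delta$.*

*Proof.* Condition 2 gives $\alpha_{\max}-\alpha_{\min}\ge\kappa^2$. Each bin therefore has probability at least $\kappa^3/J$. A bin average is the ratio of

$$\mathbb E\big[\tilde y\,\psi_T\,\boldsymbol x^{A\setminus T}\,\mathbb 1\{\alpha\in\text{bin }j\}\big]\quad\text{and}\quad\Pr(\alpha\in\text{bin }j),$$

and it has magnitude at most $\kappa^{-k}$. It thus suffices to estimate these expectations, and every $\mathbb E[\boldsymbol x^S]$, to within

$$\tau'=\frac{\kappa^{k+3}\tau}{4J}=2^{-O(k)}.$$

There are at most $3J(d+1)^{2k}$ such expectations, and their integrands are bounded by $\kappa^{-k}$. Hoeffding's inequality and a union bound give accuracy $\tau'/2$ for all of them with $n=2^{O(k)}\log(2d/\delta)$. Since the bound covers all sets of size at most $k$, adaptive choices cause no difficulty. Queries of tolerance $\kappa^k\tau'/2$ give the same accuracy.

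Now suppose $\max_i\mathbb E|\widehat\pi_i-\pi_i|\le\varepsilon$. Each odds factor in $\psi_T$ is evaluated at $\boldsymbol x\vee\boldsymbol 1_U$ for a fixed $U\subseteq T$. The law of this point has density at most $\kappa^{-k}$ relative to $\mathcal D$. On $[\kappa,1-\kappa]$, the odds function is $\kappa^{-2}$-Lipschitz and bounded by $\kappa^{-1}$. Replacing the factors one at a time gives $\mathbb E|\widehat\psi_T-\psi_T|\le C^k\varepsilon$. This is at most $\tau'/2$ under the stated condition on $\varepsilon$. ∎

### B.3 Profiles and the Boundary Identity

*Proof of Lemma 1.* Fix $\alpha$ and let $g(\boldsymbol x)=f(\boldsymbol Q(u)\circ\boldsymbol x)$. By (1) and the independence of $\alpha$ and $\boldsymbol x$,

$$V_{T,A}(\alpha)=\sum_{\boldsymbol x_{-T}}\mathcal D(\boldsymbol x\vee\boldsymbol 1_T)\,\boldsymbol x^{A\setminus T}\sum_{\boldsymbol x_T}g(\boldsymbol x)\prod_{i\in T}(2x_i-1).$$

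Since $g$ is multilinear, the inner sum is $\partial_Tg$, which does not depend on $\boldsymbol x_T$. Thus $V_{T,A}(\alpha)=\mathbb E[\boldsymbol x^{A\cup T}\partial_Tg]$. Finally, $\partial_Tg(\boldsymbol x)=\boldsymbol Q(u)^T(\partial_Tf)(\boldsymbol Q(u)\circ\boldsymbol x)$. Expanding $\partial_Tf$ gives (2). ∎

By (2) and Lemma B1, both $G_{T,A}$ and $\boldsymbol Q^TG_{T,A}$ are holomorphic and bounded by $M$ on $\Omega_\kappa$. Cauchy's estimate makes the latter $M/\kappa$-Lipschitz on $[0,1]$. Each bin has width at most $\tau$. Therefore, on $\mathcal G$,

$$|\widehat V_{T,A,j}-V_{T,A}(\alpha)|\le\tau+M\kappa^{-2}\tau\qquad\text{for every }\alpha\text{ in bin }j. \tag{4}$$

*Proof of Lemma 2.* Fix $\boldsymbol x\in\{0,1\}^d$. Put $\boldsymbol z(u)=\boldsymbol Q(u)\circ\boldsymbol x$ and

$$\Lambda(u)=\sum_{U\in\mathcal A}(\boldsymbol x-\boldsymbol z(u))^U(\partial_Uf)(\boldsymbol z(u)).$$

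Since $\boldsymbol z(0)=\boldsymbol 0$ and $\partial_Uf(\boldsymbol 0)=c_U$, we have $\Lambda(0)=h(\boldsymbol x)$. Since $\boldsymbol z(1)=\boldsymbol x$, we have $\Lambda(1)=f(\boldsymbol x)$. Differentiating gives

$$\Lambda'=\sum_{U\in\mathcal A}\sum_{i\notin U}(\boldsymbol x-\boldsymbol z)^Uz_i'\,\partial_{U\cup\{i\}}f(\boldsymbol z)-\sum_{U\in\mathcal A}\sum_{i\in U}(\boldsymbol x-\boldsymbol z)^{U\setminus\{i\}}z_i'\,\partial_Uf(\boldsymbol z).$$

Because $\mathcal A$ is downward closed, the second sum cancels exactly the terms of the first with $U\cup\{i\}\in\mathcal A$. Terms with $U\cup\{i\}\notin\mathcal F$ vanish. In each remaining term,

$$(\boldsymbol x-\boldsymbol z)^Uz_i'=(\boldsymbol 1-\boldsymbol Q)^U\,Q_i'\,\boldsymbol x^{U\cup\{i\}}.$$

Integrate over $[0,1]$, multiply by $\boldsymbol x^A$, and take expectations. ∎

### B.4 Feature Discovery

*Proof of Theorem 1.* If $T\notin\mathcal F$, then $V_{T,A}\equiv0$, so $T$ never passes on $\mathcal G$. Thus $\mathcal A$ remains a downward-closed subfamily of $\mathcal F$. There are at most $8^k$ additions.

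Consider the final $\mathcal A$, a candidate $T$, and a set $A\in\mathcal A$. The stopping rule and (4) give $|\boldsymbol Q^TG_{T,A}|\le3M\kappa^{-2}\tau$ on $I$. On this interval, $Q_i(u)\ge\kappa u\ge\kappa^2$. Lemma B2(a) therefore yields

$$\sup_{[0,1]}|G_{T,A}|\le\eta:=M\big(3\kappa^{-2k-2}\tau\big)^\theta<\frac{\kappa^k}{3k\cdot128^k}, \tag{5}$$

where the last inequality holds for large $K$. Let $h$ be as in Lemma 2.

**The truncation is Boolean.** By (2), $G_{T,\varnothing}(0)=c_T\,\mathbb E[\boldsymbol x^T]$. By (5) and Lemma B1, every candidate has $|c_T|<1$, and hence $c_T=0$.

Let $\mathcal B=\{A_1\cup A_2:A_1,A_2\in\mathcal A\}$. This family is downward closed. Each member of $\mathcal B\setminus\mathcal A$ is either a candidate or has size above $k$, so its coefficient in $f$ is zero. It follows that

$$h(\boldsymbol 1_U)=f(\boldsymbol 1_U)\in\{0,1\}\qquad\text{for all }U\in\mathcal B.$$

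The multilinear representation of $h^2-h$ has all its monomials in $\mathcal B$. If it were nonzero, it would be nonzero at $\boldsymbol 1_U$ for a minimal monomial $U$. This contradicts the last display. Thus $h$ is $\{0,1\}$-valued on the whole cube.

**The truncation equals the target.** The sum in (3) has at most $k8^k$ terms, and each set $U\cup\{i\}$ in it is a candidate. Its weights are nonnegative and satisfy

$$\int_0^1(\boldsymbol 1-\boldsymbol Q)^UQ_i'\,du\le\int_0^1Q_i'\,du=1.$$

Hence $|\mathbb E[\boldsymbol x^A(f-h)]|\le k8^k\eta$ for all $A\in\mathcal A$.

The polynomial $1-2h$ has its monomials in $\mathcal A$, and its coefficients have total magnitude at most $3\cdot16^k$. Since $f$ and $h$ are both Boolean,

$$\Pr(f\ne h)=\mathbb E[(1-2h)(f-h)]\le3k\cdot128^k\eta<\kappa^k.$$

Lemma B1(b) forces $f=h$. Every monomial of $f$ therefore lies in $\mathcal A$, so $\mathcal A=\mathcal F$. ∎

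### B.5 Exact Weak-to-Strong Generalization

*Proof of Theorem 2.* Work on $\mathcal G$, so that $\mathcal A=\mathcal F$. Let $u_j$ be the value of $u$ at the midpoint of bin $j$.

**Attenuated coefficients.** Lemma 1 gives $V_{T,\varnothing}=\sum_{S\supseteq T}c_S\boldsymbol Q^S\,\mathbb E[\boldsymbol x^S]$. Step 1 of Stage 2 is the Möbius inversion of this identity. By (4) and Lemma B1,

$$|\widehat\gamma_{S,j}-c_S\boldsymbol Q(u_j)^S|\le C^k\tau. \tag{6}$$

If $c_S\ne0$, then $|c_S\boldsymbol Q(u_j)^S|\ge\kappa^{2k}$. For large $K$, the threshold in Step 2 thus detects exactly the nonzero coefficients. In particular, constant targets are recovered.

Otherwise $S_0$ is a minimal nonconstant monomial, so $c_{S_0}=f(\boldsymbol 1_{S_0})-f(\boldsymbol 0)=\pm1$. Then (6) gives

$$|\widehat t_j-L(u_j)|\le C^k\tau,\qquad L(u):=\frac1{|S_0|}\sum_{i\in S_0}\log Q_i(u). \tag{7}$$

**Change of variable.** On $[\kappa,1]$, we have $\kappa^2\le Q_i\le1$ and $\kappa\le Q_i'\le\kappa^{-2}$. Hence $\kappa\le L'\le\kappa^{-4}$ there, and $L(1)=0$.

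Cauchy's estimates bound $Q_i'$ and $Q_i''$ on $\Omega_{\kappa/2}$. So there is $r_1\in(0,\kappa/2)$, depending only on $\kappa$, such that

$$\operatorname{Re}Q_i\ge\kappa^2/2\quad\text{and}\quad\operatorname{Re}(Q_i'/Q_i)\ge\kappa/2$$

on the $r_1$-neighborhood of $[\kappa,1]$. On this convex set, $L$ is holomorphic and $\operatorname{Re}L'>0$. Integrating $L'$ along segments shows that $L$ is injective.

By Koebe's quarter theorem, the image of $L$ contains the disc of radius $\kappa r_1/4$ about $L(u)$, for every $u\in[\kappa,1]$. Consequently,

$$\Psi_S(t):=c_S\,\boldsymbol Q(L^{-1}(t))^S$$

is holomorphic and bounded by $M$ on the $\kappa r_1/4$-neighborhood of $[L(\kappa),0]$. It is real for real $t$, and it satisfies

$$\Psi_S(L(u_j))=c_S\boldsymbol Q(u_j)^S,\qquad\Psi_S(0)=c_S.$$

**Extrapolation.** The interval $L(I)\subseteq[2\log\kappa,0]$ has length at least $\kappa^2$. By (7) and the Lipschitz bounds on $u$ and $L$, every point of $L(I)$ is within $C^k\tau$ of some $\widehat t_j$. The student rescales by setting

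$$\lambda=-\min_j\widehat t_j,\qquad s_j=\max\{0,-\widehat t_j/\lambda\}\in[0,1].$$

Here $-\lambda$ is within $C^k\tau$ of the left endpoint of $L(I)$. For large $K$, this gives $\kappa^2/2\le\lambda\le1+2\log(1/\kappa)$.

Let $\Phi_S(s)=\Psi_S(-\lambda s)$. For some $r>0$ depending only on $\kappa$, the following hold:

- $\Phi_S$ is holomorphic and bounded by $M$ on $\Omega_r$.
- The nodes $s_j$ come within $C^k\tau$ of every point of $[0,1]\cap(-L(I)/\lambda)$, an interval of length at least $r$.
- $|\widehat\gamma_{S,j}-\Phi_S(s_j)|\le C^k\tau$, by (6), (7) and Cauchy's estimate.

Lemma B2(b) computes $\Phi_S(0)=c_S$ with error at most $CM(C^k\tau)^\theta$. This is below $1/2$ for large $K$, so rounding returns $c_S$.

**Running time.** Each pass of Stage 1 examines at most $|\mathcal F|^2(|\mathcal F|+d)$ pairs $(T,A)$. Each pair costs $O(nk+J)$ steps, and there are at most $8^k+1$ passes. Stage 2 solves at most $8^k$ linear programs of size $2^{O(k)}$. Their nodes and values may be rounded to $O(k)$ bits within the errors above. Together with Lemma B3, this gives the stated time and query bounds. ∎

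### B.6 Lower Bounds

The next lemma applies the orthogonality argument of Blum et al. (1994).

**Lemma B4 (Balanced blocks).** *Fix $m$. Suppose the features contain $d'=\lfloor d/m\rfloor$ independent, identically distributed blocks $\boldsymbol x_b$ of size $m$, and any leftover features are independent of them. Suppose the teacher perceives the blocks independently and in the same way, given the input. Let $g:\{0,1\}^m\to\{0,1\}$ satisfy*

$$0<\Pr(g(\boldsymbol x_b)=1)<1,\qquad\Pr(g(\tilde{\boldsymbol x}_b)=1\mid\alpha)=\tfrac12\quad\text{for every }\alpha.$$

*Then the setting is SQ-hard.*

*Proof.* Let $\ell=\lfloor k/m\rfloor$. For a set $S$ of $\ell$ blocks, let $f_S=\bigoplus_{b\in S}g(\boldsymbol x_b)$. There are $N=\binom{d'}{\ell}=d^{\Omega(\log d)}$ such targets. Their weak responses are

$$R_S:=\mathbb E[(-1)^{\tilde y}\mid\boldsymbol x,\alpha]=\prod_{b\in S}\mathbb E\big[(-1)^{g(\tilde{\boldsymbol x}_b)}\mid\boldsymbol x_b,\alpha\big].$$

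Given $\alpha$, the factors are independent and have mean zero. Thus the functions $R_S$ are orthogonal and have norm at most one.

Write a query as $\varphi_0(\boldsymbol x,\alpha)+(-1)^{\tilde y}\varphi_1(\boldsymbol x,\alpha)$, where $|\varphi_1|\le1$. Bessel's inequality gives $\sum_S\mathbb E[\varphi_1R_S]^2\le1$. At tolerance $\zeta$, the answer $\mathbb E[\varphi_0]$ is therefore valid for all but $\zeta^{-2}$ targets.

Fix the student's randomness and run it with these answers. Its hypothesis $\widehat h$ does not depend on $S$. For uniform $S$, all the answers are valid except with probability at most $d^{3c\log d}/N$. This is $o(1)$ for small $c$.

Let $\beta=\mathbb E[(-1)^{g(\boldsymbol x_b)}]\in(-1,1)$. Independent uniform sets $S,S'$ intersect with probability at most $\ell^2/d'$. By Cauchy–Schwarz,

$$\mathbb E_S\,\mathbb E\big[(-1)^{\widehat h+f_S}\big]\le\Big(\mathbb E_{S,S'}\,\beta^{|S\triangle S'|}\Big)^{1/2}\le\big(\beta^{2\ell}+\ell^2/d'\big)^{1/2}=o(1).$$

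Use the oracle that answers $\mathbb E[\varphi_0]$ whenever this is valid, and answers exactly otherwise. The student's error, averaged over $S$ and its randomness, is at least $1/2-o(1)$. Some target attains this bound. ∎

*Proof of Theorem 3.* Let $p_m=1-2^{-1/m}$. Then $p_1=1/2$ and $p_m\downarrow0$. Concavity of $t\mapsto1-2^{-t}$ gives $p_{m+1}\ge p_m/2$. The least $m$ with $p_m\le q/2$ therefore satisfies $p_m/q\in[1/4,1/2]$.

Let the features be independent with mean $p_m/q$. The teacher notices nothing in a block of size $m$ with probability $(1-p_m)^m=1/2$. Apply Lemma B4 with $g=\mathrm{OR}$. For $q=1$ we have $m=1$, the inputs are uniform, and the targets are parities. ∎

*Proof of Corollary 1.* Conditions 1–3 hold with $\kappa=1/4$, so Part 1 follows from Theorems 2 and 3.

Each feature is present and missed with probability $(1-\alpha)/2$. For a parity of $k$ features, this gives $\mathbb E[(-1)^{y+\tilde y}]=\mathbb E[\alpha^k]\le(3/4)^k$. Next take $f=\mathbb 1\{x_1+\dots+x_k\ge0.45k\}$. The true sum has mean $k/2$, while the perceived sum has conditional mean at most $3k/8$. By Hoeffding's inequality, $y=1$ and $\tilde y=0$ with probability $1-o(1)$. This proves Part 2.

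For a parity and its negation, the laws of one weak sample have total variation distance

$$\mathbb E\Big[\prod_{i\le k}|1-2\alpha|^{x_i}\Big]\le(3/4)^k.$$

Distinguishing them with probability $2/3$ requires $n(3/4)^k\ge1/3$. This proves Part 3. ∎

*Proof of Proposition 2.* **Part 1.** Compare the target $x_3(x_1\vee x_2)$ under $\boldsymbol Q=(u,u,u/2)$ with the target $x_3(x_1\oplus x_2)$ under $\boldsymbol Q=(u/2,u/2,u)$. In both cases, (1) equals

$$\tfrac12u^2(x_1+x_2)x_3-\tfrac12u^3x_1x_2x_3 .$$

**Part 2.** Use blocks of two independent features with means $2/3$ and $1/4$. Give them the curves $Q_1(u)=3/(4-u)$ and $Q_2(u)=u$. For small $\kappa$, the only violated requirement is $Q_1(0)=0$. With $g=x_1(1-x_2)$,

$$\Pr(g(\tilde{\boldsymbol x}_b)=1\mid\alpha)=\frac23\cdot\frac3{4-u}\cdot\Big(1-\frac u4\Big)=\frac12,$$

so Lemma B4 applies.

To violate only Condition 1, let the blocks be independent and uniform on $\{(0,1),(1,0)\}$, with $q_i(\alpha)=\alpha$. The target selects $\ell=\lfloor k/2\rfloor$ blocks. It outputs $0$ if any selected block has equal entries, and otherwise outputs the parity of their first entries. Given $\alpha$, the weak label is the true label times an independent $\mathrm{Bernoulli}(\alpha^\ell)$ variable. Every query on weak labels is thus a query on true labels. Apply Lemma B4 with a perfect teacher and $g=x_1$.

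**Part 3.** A uniform bit remains uniform after a symmetric flip with any probability depending on $\alpha$. Apply Lemma B4 with $m=1$ and $g=x_1$. Its proof is unchanged if the flip probabilities differ between features. ∎
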